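# W-methods of arbitrary stiff order in parabolic optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract** For every $m$ we construct L-stable W-methods with $m$ controls per step for nonlinear parabolic control problems with convex control constraints. We assume that the control enters through a lower-order term, and that the solution is Hölder continuous in time and satisfies a second-order sufficient condition. If the matrix of the method is stable and differs from the Jacobian by a positive power of the step size $h$ in a suitable norm, a fixed number of stages gives local minimizers with error $O(h^m)$ in the energy norm and $O(h^{2m})$ in the objective, uniformly in the stiffness. These rates hold on quasi-uniform grids for smooth solutions. For smooth equations with box constraints and finitely many junction points, they hold on graded grids. With $O(\log(1/h))$ stages, a fixed elliptic operator can replace the Jacobian. A lower bound for all W-methods shows that, for $m\ge2$, this trade-off between Jacobian accuracy and stage number is sharp up to a constant factor.

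**Mathematics Subject Classification** 49M25 · 65L06 · 65L20 · 65M15

## 1 Introduction

We study the optimal control problem

$$\text{minimize } C(x(1))\quad\text{subject to}\quad x'(t)=f(x(t),u(t)),\quad u(t)\in U,\quad x(0)=x_0, \tag{1.1}$$

with a state equation of parabolic type. Here $V\subset H\subset V'$ is a Gelfand triple of real separable Hilbert spaces, $U$ is a closed convex subset of a Hilbert space $\mathcal U$, $f:V\times\mathcal U\to V'$, and $C:H\to\mathbb R$. Running costs are included through an extra state component. We fix an admissible pair $(x^*,u^*)$ whose costate satisfies

$$-\psi^{*\prime}=A(t)^\top\psi^*,\qquad \psi^*(1)=\nabla C(x^*(1)),\qquad -B(t)^\top\psi^*(t)\in N_U(u^*(t)). \tag{1.2}$$

The operators $A(t)$ and $B(t)$ are the derivatives $f_x$ and $f_u$ at $(x^*(t),u^*(t))$, and $N_U$ is the normal cone.

Lang and Verwer [14] proposed to discretize (1.1) by W-methods [20]. These methods solve only linear systems with one matrix $I-\gamma hT_n$ per step, and $T_n$ need not be the Jacobian. Building on Hager [6], they derived order conditions up to order three and constructed a third-order method. Their aim was large-scale PDE-constrained optimization. Their analysis, however, rests on Taylor expansions whose remainders grow with the stiffness. It leaves two questions open. Which orders can W-methods attain in optimal control when the error constants may not depend on the stiffness? And how accurate must $T_n$ then be?

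The known results suggest low orders. For nonlinear parabolic initial value problems, Lubich and Ostermann [15] proved order one or two for W-methods, depending on $T_n$, and fractional orders between two and three for Rosenbrock methods. Extra conditions give order three [13]. Stiff order conditions for semilinear systems with a nonstiff nonlinearity are studied in [17, 21], and linearly implicit multistep schemes in [1]. In boundary control, the order reduction of one-step methods [10] led Lang and Schmitt to implicit two-step Peer methods, which give controls of order three [11]. Their recent stiff estimates [12] concern semilinear systems with a diagonalizable linear part and a moderate Lipschitz constant. Galerkin time stepping is well understood for parabolic control [3, 4, 16, 19], but for nonlinear equations it requires nonlinear solves, and coupled ones at higher degree.

We answer both questions under the hypotheses of Sect. 2. These are a Gårding inequality, a lower-order control operator, Hölder continuity of the solution, and a second-order sufficient condition.

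1. For every $m$ there are L-stable W-methods whose discrete problem has a strict local minimizer near $u^*$. Its error is bounded by the error of best approximation by piecewise polynomials of degree $m-1$, plus a term that decays geometrically in the number of stages. This requires the two terms to be small relative to the smallest step (Theorem 5.1). The matrices $T_n$ may depend on the state and the control.
2. If $T_n$ has a defect $d$ in the sense of (2.4), with $h^\theta\le d\le d_0$, then $O(\log h/\log d)$ stages give order $m$ for smooth solutions (Corollary 6.1). For $m\ge2$, every W-method needs a fixed fraction of this number in the worst case (Theorem 6.2).
3. For smooth $f$ and box constraints with finitely many junction points, no higher regularity of the solution has to be assumed. Grids graded towards these points and the end points give the same rates (Theorem 7.2).

To our knowledge, the first result is the first convergence theorem of arbitrary order, uniform in the stiffness, for linearly implicit one-step methods in optimal control.

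The main device is to enlarge the $m$-stage Gauss method by auxiliary unknowns that carry no control and on which only $T_n$ acts. They move all eigenvalues of the coefficient matrix to one real point, while preserving an energy identity and the polynomial exactness of the method and its adjoint. A fixed number of simplified Newton steps then gives a W-method. Several ingredients are classical: singly implicit methods [2], the passage from A-stability to algebraic stability [7], controls shared between stages [14, 18], and the treatment of the optimality system as a perturbed variational inequality [5, 6].

## 2 Discrete optimal control problem

The norms of $V,H,V'$ are denoted by $\|\cdot\|,|\cdot|,\|\cdot\|_*$, with $|v|\le\|v\|$. The norm of $\mathcal U$ is also written $\|\cdot\|$, and $\Lambda:V\to V'$ is the Riesz map. For $\tau>0$ put $\|v\|_\tau^2=\|v\|^2+\tau^{-1}|v|^2$. The dual norm satisfies

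$$\|g\|_{*,\tau}\le\min\{\|g\|_*,\ \tau^{1/2}|g|\}.$$

Let $\mathcal H(x,u,\psi)=\langle f(x,u),\psi\rangle$. We write $\mathcal H''(t)$ for its Hessian in $(x,u)$ along $(x^*,u^*,\psi^*)$, and $C''$ for the Hessian of $C$ at $x^*(1)$. Fix constants $M\ge1$, $\nu\in(0,1)$ and $\theta\in(0,\frac14]$.

**(A1)** The functions $x^*,\psi^*:[0,1]\to V$ and $u^*:[0,1]\to\mathcal U$ have $C^{0,2\theta}$-norms at most $M$. The maps $f$ and $C$ have $C^4$-norms at most $M$ on the $\nu$-neighbourhoods of the points $(x^*(t),u^*(t))$ and $x^*(1)$, respectively.

**(A2)** For all $t$ and all $\tau\in(0,1]$,

$$\langle A(t)v,v\rangle\le-\nu\|v\|^2+M|v|^2,\qquad \|B(t)w\|_{*,\tau}\le M\tau^\theta\|w\|. \tag{2.1}$$

**(A3)** If $w\in L^2(0,1;\mathcal U)$ and $v'=Av+Bw$, $v(0)=0$, then

$$Q(w):=C''[v(1)]^2+\int_0^1\mathcal H''(t)[(v,w)]^2\,dt\ge\nu\|w\|_{L^2}^2. \tag{2.2}$$

The bound on $B$ admits distributed and Robin boundary control. The nonlinearity need not be bounded in $H$.

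Let $0=t_0<\dots<t_N=1$ be a grid with intervals $I_n=[t_n,t_{n+1}]$ and steps $h_n$ satisfying $h_{n+1}\le Mh_n$. Put $h=\max h_n$ and $h_{\min}=\min h_n$. Let $c_i,\omega_i$ be the nodes and weights of the $m$-point Gauss rule on $[0,1]$, and let $t_{ni}=t_n+c_ih_n$. The controls of step $n$ are $u_n=(u_{n1},\dots,u_{nm})\in U^m$, with $\|u_n\|^2=\sum_i\omega_i\|u_{ni}\|^2$.

The discrete problem is to minimize $C(x_N)$ subject to an $S$-stage W-method,

$$x_{n+1}=x_n+\sum_{i=1}^Sb_iy_{ni},\qquad y_{ni}=h_nf\Big(x_n+\sum_{j<i}\alpha_{ij}y_{nj},\,u_{n,p(i)}\Big)+h_nT_n\sum_{j\le i}\gamma_{ij}y_{nj}. \tag{2.3}$$

Here $\gamma_{ii}=\gamma>0$, $\sum b_i=1$, and the map $p$ assigns a control to each stage. We allow $T_n$ to depend on $\xi=(x_n,u_n)$. Put $\xi_n^*=(x^*(t_n),(u^*(t_{ni}))_i)$ and $\bar T_n=T_n(\xi_n^*)$.

**(A4)** The map $\xi\mapsto T_n(\xi)\in L(V,V')$ has $C^3$-norm at most $M$ on the $\nu$-neighbourhood of $\xi_n^*$, and $\bar T_n$ satisfies the first inequality in (2.1).

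The *defect* of the matrices $T_n$ is

$$\max_{n,i}\ \sup_{\|v\|=1}\|(A(t_{ni})-\bar T_n)v\|_{*,h_n}. \tag{2.4}$$

It is $O(h^{2\theta})$ for the Rosenbrock choice $T_n=f_x(x_n,u_{n1})$. Omitting a term that maps $V$ boundedly into $H$, such as convection, adds $O(h^{1/2})$.

## 3 Construction of the methods

### 3.1 The stability function

**Lemma 3.1** *For every $m$ there is a real rational function $R$ with a single pole $1/\gamma>0$, of order $s=O(m)$, such that $|R(z)|\le1$ for $\operatorname{Re}z\le0$, $R(\infty)=0$, and $R(z)=e^z+O(z^{2m+1})$.*

*Proof* Let $k=m+1$, $n=k\lceil32e^6\rceil^3$ and $\gamma=1/(2n)$. Put

$$w=\frac{1+\gamma z}{1-\gamma z},\qquad \zeta=\frac{w-1}2,\qquad x=\frac{2-w-w^{-1}}4 .$$

For imaginary $z$ we have $|w|=1$ and $x=|\zeta|^2\in[0,1]$. Moreover, $e^zw^{-n}=e^{ng(\zeta)}$ with $g(\zeta)=2\zeta/(1+\zeta)-\log(1+2\zeta)$. The power series of $g$ shows that $|g(\zeta)|\le6|\zeta|^3$ for $|\zeta|\le\frac14$.

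Let $P$ be the Taylor polynomial of $e^{ng}$ of degree $2k-1$, and let $\varrho=(k/n)^{1/3}$. By Cauchy's estimate, the $j$th Taylor coefficient of $e^{ng}$ has modulus at most $e^{6k}\varrho^{-j}$. Let $z$ be imaginary, so that $|e^{ng}|=1$. Estimating the remainder if $|\zeta|\le\varrho/2$, and $P$ itself otherwise, we obtain

$$|P(\zeta)|\le1+2e^{6k}(2|\zeta|/\varrho)^{2k}\le1+(8e^6x/\varrho^2)^k\le1+(nx/4k)^k.$$

We compensate this growth by a maximally flat filter, as in [9]. Put $p_j=\binom njx^j(1-x)^{n-j}$ and $F(x)=\sum_{j<k}p_j$. For $j<k$ we have $p_{j+k}\ge(nx/4k)^kp_j$. Hence $1-F\ge(nx/4k)^kF$, and so $|FP|\le1$ on the imaginary axis.

The function $R=w^nF(x)P(\zeta)$ is a polynomial in $w$ of degree less than $2n+2k$. The maximum principle gives $|R|\le1$ in the left half-plane. Finally, $F(1)=0$ gives $R(\infty)=0$, and $F=1+O(z^{2k})$ gives the order. □

The constant in this proof is far too large for practical use, but any $R$ with the stated properties will do. For $m\le4$ there are classical choices with $s=2m$ [8, Table IV.6.4].

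### 3.2 An energy identity

Let $\mathbb P_k$ denote the polynomials of degree at most $k$ on $[0,1]$. The next lemma combines the bounded real lemma with the order of $R$; compare [7].

**Lemma 3.2** *There are $D\in\mathbb R^{s\times s}$, $l,r\in\mathbb R^s$ and a linear map $J:\mathbb P_m\to\mathbb R^s$ such that $1/\gamma$ is the only eigenvalue of $D$, $R(z)=r^\top(D-z)^{-1}l$, and*

$$D+D^\top=ll^\top+rr^\top. \tag{3.1}$$

*For $q\in\mathbb P_m$ and $g\in\mathbb P_{m-1}$,*

$$DJq=Jq'+q(0)l,\qquad l^\top Jq=q(0),\qquad r^\top Jq=q(1),\qquad Jq\cdot Jg=\int_0^1qg. \tag{3.2}$$

*Proof* Spectral factorization gives a real rational function $\hat R$ with denominator $(1-\gamma z)^s$, such that $|R|^2+|\hat R|^2=1$ on the imaginary axis and $\hat R(\infty)=-1$. Let $D$ be a Jordan block with eigenvalue $1/\gamma$, and let $l$ be a cyclic vector. The entries of $v(z)=(D-z)^{-1}l$ form a basis of the strictly proper fractions with this denominator. Thus $R=r^\top v$ and $\hat R=k^\top v-1$ for some $r,k\in\mathbb R^s$.

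Let $G\ge0$ solve $D^\top G+GD=rr^\top+kk^\top$. The kernel of $G$ is $D$-invariant and orthogonal to $r$. If it were nontrivial, it would contain the eigenvector of $D$, and the pole of $R$ would have order less than $s$. Hence $G>0$. For imaginary $z$,

$$2\operatorname{Re}k^\top v=|r^\top v|^2+|k^\top v|^2=2\operatorname{Re}\bar v^\top G(l+zv)=2\operatorname{Re}(Gl)^\top v.$$

The function $(Gl-k)^\top v$ is holomorphic in the left half-plane and vanishes at infinity. It is therefore zero, and $Gl=k$. After the change of coordinates by $G^{1/2}$ we have $k=l$, which is (3.1).

Define $J$ on $\mathbb P_{2m}$ by $J(t^j/j!)=D^{-j-1}l$. The first identity in (3.2) then holds on $\mathbb P_{2m}$, and so does the third, by the order of $R$. Since $|\hat R|^2=1-|R|^2=O(|z|^{2m+1})$ on the imaginary axis, we have $\hat R=O(z^{m+1})$. This is the second identity.

For $q\in\mathbb P_m$ and $g\in\mathbb P_{2m}$, multiplying (3.1) by $Jq$ and $Jg$ now gives

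$$Jq\cdot Jg'+Jq'\cdot Jg=q(1)g(1)-q(0)g(0).$$

Induction on $\deg q$ shows that $Jq\cdot Jg=\int qg$ whenever $\deg q\le m$ and $\deg q+\deg g<2m$. □

From (3.1) and (3.2) we also obtain the adjoint relation

$$D^\top Jq=-Jq'+q(1)r,\qquad q\in\mathbb P_m. \tag{3.3}$$

Let $\ell_i$ be the Lagrange polynomials of the Gauss nodes, and put

$$a_i=J\ell_i/\omega_i,\qquad e=J1,\qquad \Pi=I-\sum_{i=1}^m\omega_ia_ia_i^\top.$$

The vectors $\sqrt{\omega_i}\,a_i$ are orthonormal, and $\Pi$ is the orthogonal projection onto the complement of $J\mathbb P_{m-1}$. We have $De=l$, $D^\top e=r$, $|e|=1$, and $a_i\cdot Jq=q(c_i)$ for $q\in\mathbb P_m$.

### 3.3 The W-method

Matrices act on $V^s$ as Kronecker products, and operators act componentwise. For $Y\in V^s$ write $Y^{(i)}=a_i^\top Y$. With $\xi=(x,u)$ let

$$N_n(Y,\xi)=\sum_{i=1}^m\omega_ia_i\big[f(x+Y^{(i)},u_i)-T_n(\xi)Y^{(i)}\big].$$

Fix a number $K\ge3$ of sweeps. One step of the method, starting from $\xi=(x_n,u_n)$ and $Y^0=0$, is

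$$\big(h_n^{-1}D-T_n(\xi)\big)Y^{k+1}=N_n(Y^k,\xi)\quad(0\le k<K),\qquad x_{n+1}=x_n+r^\top Y^K. \tag{3.4}$$

**Proposition 3.3** *Scheme (3.4) is a W-method (2.3) with $S=(m+s)K$ stages and stability function $R$. The weights of the stages that use $u_{ni}$ sum to $\omega_i>0$. One step costs $mK$ evaluations of $f$ and $sK$ solves with $I-\gamma h_nT_n$.*

*Proof* We drop the index $n$. After an orthogonal change of basis, $D$ is lower triangular with diagonal $1/\gamma$. This gives the operation count.

Let $\mathcal Y$ be the set of linear combinations of the stages introduced so far, and suppose that it contains the components of $Y^k$. For each value $F_i=f(x+Y^{k,(i)},u_i)$, introduce the stage $(I-\gamma hT)y=hF_i$. Afterwards $hF_i\in\mathcal Y+hT\mathcal Y$. The next component $Y_j$ of $Y^{k+1}$ therefore satisfies $(I-\gamma hT)Y_j=v+hT\tilde v$ with $v,\tilde v\in\mathcal Y$. If $y_1$ is the very first stage, then $y=Y_j-v+y_1$ satisfies

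$$(I-\gamma hT)y=hf(x,u_1)+hT(\tilde v+\gamma v).$$

This is a stage of the form (2.3), and it puts $Y_j$ into $\mathcal Y$. Induction gives the first assertion.

For $f=\lambda x$, $T=\lambda$ and $z=h\lambda$ we find $ex+Y^K=(D-z)^{-1}lx$, so the stability function is $R$. For $T=0$ and $f=f(u)$, the increment is $h\sum_i\omega_if(u_i)$, because $r^\top D^{-1}a_i=e\cdot a_i=1$. □

For $m=1$ one can take $a=1+\sqrt2$ and

$$D=\begin{pmatrix}1&-a\\a&a^2\end{pmatrix},\qquad l=\begin{pmatrix}1\\a\end{pmatrix},\qquad r=\begin{pmatrix}1\\-a\end{pmatrix},\qquad a_1=\begin{pmatrix}1\\0\end{pmatrix}.$$

This gives the stability function of the method ROS2 in [14].

## 4 Stability

From now on, $c$ and the constants in $O(\cdot)$ depend only on $M,\nu,\theta,m,D,l,r$, unless stated otherwise. In particular, they do not depend on the spaces, the grid or $K$. We assume that $h$ is below a threshold of the same kind. Define

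$$\Phi_n(Z,u)=\sum_i\omega_ia_if(Z^{(i)},u_i)+\bar T_n\Pi Z,\qquad \mathcal A_n=\sum_i\omega_ia_iA(t_{ni})a_i^\top+\bar T_n\Pi.$$

Since $\|Z\|^2=\sum_i\omega_i\|Z^{(i)}\|^2+\|\Pi Z\|^2$, and likewise in $H$, the operator $\mathcal A_n$ inherits the Gårding inequality in (2.1).

### 4.1 Linear equations

**Lemma 4.1** *(a) Let $\mathcal A:V^s\to(V')^s$ satisfy $\|\mathcal A\|\le c$ and the Gårding inequality with constants $\nu/2$ and $M$. Then $h_n^{-1}D-\mathcal A$ is invertible, and*

$$\|(h_n^{-1}D-\mathcal A)^{-1}G\|_{h_n}\le c\|G\|_{*,h_n}.$$

*(b) The solution of*

$$DZ_n-lv_n=h_n(\mathcal A_nZ_n+G_n),\qquad v_{n+1}=r^\top Z_n \tag{4.1}$$

*satisfies*

$$\max_n|v_n|^2+\sum_nh_n\|Z_n\|^2\le c\Big(|v_0|^2+\sum_nh_n\|G_n\|_*^2\Big).$$

*The same holds for the backward scheme with $D^\top,\mathcal A_n^\top,r,l$ in place of $D,\mathcal A_n,l,r$.*

*Proof* (a) Let $(h_n^{-1}D-\mathcal A)Y=G$. Pair this equation with $Y$ and use $D+D^\top\ge0$. Then pair $h_n^{-1}Y=D^{-1}(\mathcal AY+G)$ with $Y$. This gives

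$$\tfrac\nu2\|Y\|^2\le M|Y|^2+\|G\|_{*,h_n}\|Y\|_{h_n},\qquad h_n^{-1}|Y|^2\le c\|Y\|^2+c\|G\|_{*,h_n}\|Y\|_{h_n}.$$

For small $h$ the bound follows. It holds for the adjoint operator as well, which proves invertibility.

(b) By (3.1), $(DZ_n-lv_n,Z_n)\ge\frac12|v_{n+1}|^2-\frac12|v_n|^2$. Pairing $Z_n=ev_n+h_nD^{-1}(\mathcal A_nZ_n+G_n)$ with $Z_n$ gives

$$|Z_n|^2\le|v_n|^2+ch_n(\|Z_n\|^2+\|G_n\|_*^2).$$

The Gårding inequality now yields

$$|v_{n+1}|^2+\tfrac\nu2h_n\|Z_n\|^2\le(1+ch_n)|v_n|^2+ch_n\|G_n\|_*^2,$$

and Gronwall's lemma applies. The backward case is identical. □

For a continuous function $y:I_n\to V$, let $\pi y$ be the polynomial of degree at most $m$ that has the same end values as $y$ and the same moments up to degree $m-2$. The projection $\pi$ is bounded in the maximum norm. If $y'\in L^2(I_n;V')$, then $(\pi y)'=Py'$, where $P$ is the $L^2$-projection onto polynomials of degree less than $m$.

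We apply $J$ to polynomials on $I_n$ after rescaling to $[0,1]$. By (3.2) and (3.3), $q=\pi y$ satisfies

$$h_n^{-1}\big(DJq-l\,y(t_n)\big)=\sum_i\omega_ia_i(Py')(t_{ni})=-h_n^{-1}\big(D^\top Jq-r\,y(t_{n+1})\big). \tag{4.2}$$

Also, $\|\Pi Jq\|\le c\max_{I_n}\|y-g\|$ for every polynomial $g$ of degree less than $m$.

### 4.2 The second-order condition

**Lemma 4.2** *Let $Z_n,v_n$ solve (4.1) with $v_0=0$ and $G_n=\sum_i\omega_ia_iB(t_{ni})w_{ni}$. Then*

$$Q_h(w):=C''[v_N]^2+\sum_{n,i}h_n\omega_i\mathcal H''(t_{ni})[(Z_n^{(i)},w_{ni})]^2\ge\frac\nu2\sum_nh_n\|w_n\|^2.$$

*Proof* Identify $w$ with its piecewise polynomial interpolant of degree less than $m$. This is an isometry into $L^2(0,1;\mathcal U)$, and we normalize $\|w\|_{L^2}=1$. Let $v$ be as in (A3). We first approximate $v$ by a function that is smoother in time.

Let $1/\tau$ be an integer, and put $\varphi=(\Lambda+\tau^{-1})^{-1}Bw$. By (A2), $\|\varphi(t)\|_\tau\le M\tau^\theta\|w(t)\|$. Let $A_\tau$ be the piecewise linear interpolant of $A$ on the uniform grid of width $\tau$, and solve

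$$\tilde v'=A_\tau\tilde v+\tau^{-1}\varphi,\qquad\tilde v(0)=0.$$

Since $\tau^{-1}\varphi=Bw-\Lambda\varphi$, the standard energy estimate gives $\|\tilde v\|_{L^2(V)}\le c$. Hence $\tilde v'=A\tilde v+Bw+g$ with $\|g\|_{L^2(V')}\le c\tau^\theta$, and

$$\|v-\tilde v\|_{L^2(V)}+|v(1)-\tilde v(1)|\le c\tau^\theta.$$

The function $F(t)=\tau^{-1}\int_0^t\varphi$ lies in $H^1(0,1;V)$, and $y=\tilde v-F$ solves $y'=A_\tau y+A_\tau F$ with $y(0)=0$. The forcing lies in $H^1(0,1;V')$ and vanishes at $0$, and $A_\tau$ is Lipschitz. The energy estimate for difference quotients therefore gives $\|\tilde v\|_{H^1(V)}\le c(\tau)$.

Insert $J\pi\tilde v$ into (4.1), use (4.2), and freeze $A$, $B$ and $\tilde v$ on each $I_n$. The residual, in the norm of Lemma 4.1(b), is at most

$$\epsilon:=c\tau^\theta+c(\tau)h^{2\theta}.$$

Let $\hat v$ be the piecewise polynomial interpolant of the values $Z_n^{(i)}$. Lemma 4.1(b) gives $\|\hat v-v\|_{L^2(V)}+|v_N-v(1)|\le c\epsilon$.

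After $\mathcal H''$ is frozen on each interval, the Gauss rule is exact for the quadratic form in $(\hat v,w)$. Thus $|Q_h(w)-Q(w)|\le c\epsilon$. Choose first $\tau$ and then $h$ small, and use (A3). □

### 4.3 The sweeps

Our last assumption is that the linearized sweeps contract.

**(A5)** The number $\eta$ satisfies

$$\max_n\big\|(h_n^{-1}D-\bar T_n)^{-1}(\mathcal A_n-\bar T_n)\big\|_{V^s\to V^s}+h^{\theta/2}\le\eta\le1-\nu .$$

We verify (A5) in Sect. 6. Put

$$\mu=K^2\eta^{K-3},$$

and let $\mathcal B_n\subset V\times\mathcal U^m$ be the ball of radius $h^\theta$ around $\xi_n^*$.

**Lemma 4.3** *There are a constant $c_0\ge1$ and maps $\rho_n:\mathcal B_n\to(V')^s$ of $C^2$-norm at most $c\mu$ with the following property. For $\xi=(x,u)\in\mathcal B_n$, the vector $Z=ex+Y^K$ is the only solution of*

$$h_n^{-1}(DZ-lx)=\Phi_n(Z,u)+(T_n(\xi)-\bar T_n)\Pi Z+\rho_n(\xi) \tag{4.3}$$

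*with $\|Z-ex\|\le c_0h^\theta$.*

*Proof* Write the sweep as $Y^{k+1}=\mathcal G(Y^k,\xi)$. Lemma 4.1(a) applies to $T_n(\xi)$. Hence the derivatives of $\mathcal G$ up to order three are bounded by $c$ for small $Y$.

The increment $\Delta=x^*(t_{n+1})-x^*(t_n)$ satisfies $|\Delta|^2\le\|\Delta\|\|\Delta\|_*\le ch_n^{1+2\theta}$. Therefore $\|\Delta/h_n\|_{*,h_n}\le ch^\theta$. Since $f(x,u_i)-\Delta/h_n=O(h^\theta)$ in $V'$, we obtain $\|\mathcal G(0,\xi)\|\le ch^\theta$.

On the ball $\|Y\|\le c_0h^\theta$, the derivative $\partial_Y\mathcal G$ differs from the operator in (A5) by $O((1+c_0)h^\theta)$. Its norm is thus at most $\eta$ for small $h$. For a suitable $c_0$, the map $\mathcal G(\cdot,\xi)$ is a contraction of this ball into itself.

Differentiating the recursion shows that $\partial_\xi Y^k$ and $\partial_\xi^2Y^k$ are bounded uniformly in $k$. The numbers $\epsilon_k^j=\sup_{\mathcal B_n}\|\partial_\xi^j(Y^{k+1}-Y^k)\|$, $j=0,1,2$, then satisfy

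$$\epsilon_0^j\le c,\qquad\epsilon_k^j\le\eta\,\epsilon_{k-1}^j+c\sum_{i<j}\epsilon_{k-1}^i .$$

It follows that $\epsilon_k^j\le c(k+1)^j\eta^{k-j}$. Thus $\rho_n(\xi)=N_n(Y^{K-1},\xi)-N_n(Y^K,\xi)$ has $C^2$-norm at most $c\mu$.

With $Y=Z-ex$, equation (4.3) is equivalent to

$$Y=\mathcal G(Y,\xi)+(h_n^{-1}D-T_n(\xi))^{-1}\rho_n(\xi).$$

This equation is solved by $Y^K$, and the solution is unique in the ball because $\mathcal G$ contracts. □

## 5 Convergence

Consider the errors of best uniform approximation on $I_n$, by polynomials of degree less than $m$, of $x^*,\psi^*$ in $V$ and of $x^{*\prime},\psi^{*\prime}$ in $V'$. Let $\delta_n$ be the sum of these four errors. With $g=(x^*-\pi x^*,\psi^*)_H$, put

$$\delta^2=\sum_nh_n\delta_n^2,\qquad\kappa=\Big|\sum_{n,i}h_n\omega_ig'(t_{ni})\Big|.$$

Since $g$ vanishes at the grid points, $\kappa$ is the error of the Gauss rule for $\int_0^1g'$.

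The discrete costate $\psi_n\in V'$ is the derivative of $C(x_N)$ with respect to $x_n$ for fixed controls. If $T_n$ depends on $\xi$, this dependence is differentiated as well.

**Theorem 5.1** *Assume (A1)–(A5). There are positive constants $h_0,\varepsilon,c$, depending only on $M,\nu,\theta,m,D,l,r$, such that the following holds. If*

$$h\le h_0,\qquad\delta+\mu\le\varepsilon h^\theta h_{\min}^{1/2}, \tag{5.1}$$

*then the discrete problem with the W-method (3.4) has a strict local minimizer. Its costates are close to vectors $\hat\psi_n\in H$, which lie in $V$ for $n<N$, in the sense that*

$$\sum_n\|\psi_n-\hat\psi_n\|_*\le c(\delta^2+\mu).$$

*The error $\mathcal E$ defined by*

$$\begin{aligned}\mathcal E^2={}&\max_n|x_n-x^*(t_n)|^2+\max_n|\hat\psi_n-\psi^*(t_n)|^2+\sum_{n,i}h_n\omega_i\|u_{ni}-u^*(t_{ni})\|^2\\&+\sum_nh_n\big(\|x_{n+1}-x^*(t_{n+1})\|^2+\|\hat\psi_n-\psi^*(t_n)\|^2\big)\end{aligned}$$

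*and the value of the objective satisfy*

$$\mathcal E\le c(\delta+\mu),\qquad|C(x_N)-C(x^*(1))|\le c(\delta^2+\mu+\kappa). \tag{5.2}$$

*Proof* Put $\bar\delta=\delta+\mu$.

*Step 1. The optimality system.* We use (4.3) as the state equation, with unknowns $Z_n$ and $x_{n+1}=r^\top Z_n$. With multipliers $\Xi_n\in V^s$, the Lagrangian is

$$\mathcal L=C(x_N)+\sum_n\langle h_n\Phi_n(Z_n,u_n)-DZ_n+lx_n,\Xi_n\rangle+\sum_nh_n\vartheta_n,$$

where

$$\vartheta_n=\langle(T_n(x_n,u_n)-\bar T_n)\Pi Z_n,\Pi\Xi_n\rangle+\langle\rho_n(x_n,u_n),\Xi_n\rangle .$$

Put $\hat\psi_n=l^\top\Xi_n$ for $n<N$, and let $\hat\psi_N\in H$ be a further unknown. Without the terms $\vartheta_n$, the first-order conditions are

$$\begin{aligned}&h_n^{-1}(DZ_n-lx_n)-\Phi_n(Z_n,u_n)=0,\\&h_n^{-1}(D^\top\Xi_n-r\hat\psi_{n+1})-\partial_Z\Phi_n(Z_n,u_n)^\top\Xi_n=0,\qquad\hat\psi_N-\nabla C(x_N)=0,\\&f_u(Z_n^{(i)},u_{ni})^\top\Xi_n^{(i)}+N_U(u_{ni})\ni0.\end{aligned} \tag{5.3}$$

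The full conditions contain in addition the first derivatives of $\vartheta_n$. For $n<N-1$, the second line also contains the term $-(h_{n+1}/h_n)\,r\,\partial_x\vartheta_{n+1}$. We write the full system as

$$0\in F(X)+\mathcal N(X),\qquad X=(Z,u,\Xi,\hat\psi_N),$$

where $\mathcal N$ collects the normal cones. Differences of unknowns are measured by

$$|||X|||^2=\sum_nh_n\big(\|Z_n\|^2+\|u_n\|^2+\|\Xi_n\|^2\big)+\max_{n\ge1}|x_n|^2+\max_n|\hat\psi_n|^2.$$

Residuals are measured in the $h_n$-weighted $\ell^2$-norms of $(V')^s$ and $\mathcal U^m$, and in $H$ for the terminal condition. Because $h_{n+1}\le Mh_n$, the terms that couple neighbouring steps through $\vartheta_n$ cost only a constant factor in these norms.

*Step 2. Consistency.* Let $q=\pi x^*$ and $\chi=\pi\psi^*$. Define $X^*$ by the values $Jq$, $u^*(t_{ni})$, $J\chi$ and $\psi^*(1)$. Its nodal states and costates are exact. Let $F^0$ have the entries $B(t_{ni})^\top\psi^*(t_{ni})$ in the last line of (5.3), and zero elsewhere. By (1.2), $0\in F^0+\mathcal N(X^*)$.

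By (4.2), the residual of $X^*$ in the first line of (5.3) is

$$\sum_i\omega_ia_i\big[Px^{*\prime}-f(q,u^*)\big](t_{ni})-\bar T_n\Pi Jq=O(\delta_n).$$

The residual in the second line is

$$-\sum_i\omega_ia_i\big[P\psi^{*\prime}+f_x(q,u^*)^\top\chi\big](t_{ni})-\bar T_n^\top\Pi J\chi=O(\delta_n).$$

The terminal condition holds exactly, and the last line differs from $F^0$ by $O(\delta_n)$. The first derivatives of $\vartheta_n$ at $X^*$ are $O(\delta_n^2+\mu)$. Hence

$$\|F(X^*)-F^0\|\le c\bar\delta. \tag{5.4}$$

*Step 3. The linearized system.* Let $\mathcal K$ be the linearization of the smooth part of (5.3), with all derivatives of $f$ and $C$, and the multipliers $\Xi_n^{(i)}$, evaluated on the exact solution. For a residual $y$, consider

$$0\in F^0+\mathcal K(X-X^*)+y+\mathcal N(X). \tag{5.5}$$

By Lemma 4.1(b), we can eliminate first $Z$ and then $\Xi$. What remains is a variational inequality for $u$ on $U^{mN}$. Its quadratic form is $Q_h$, and its data depend on $y$ linearly, with norm at most $c\|y\|$. By Lemma 4.2, (5.5) has a unique solution $\mathcal S(y)$, and $\mathcal S$ is Lipschitz with constant $c$. Moreover, $\mathcal S(0)=X^*$.

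*Step 4. The nonlinear system.* Let $|||X-X^*|||\le c_1\bar\delta$. By (5.1), each of $Z_n,u_n,\Xi_n$ is within $c_1\varepsilon h^\theta$ of its value at $X^*$. Take $\varepsilon$ so small that $c_1\varepsilon$ is below a suitable constant. Then $(x_n,u_n)$ lies in the interior of $\mathcal B_n$, and $\|Z_n-ex_n\|<c_0h^\theta$.

The quantities $T_n(x_n,u_n)-\bar T_n$, $\Pi Z_n$, $\Pi\Xi_n$ and $\mu$ are all $O(h^\theta)$. So are, therefore, the second derivatives of $\vartheta_n$. Together with (A1), this gives

$$\|F'(X)-\mathcal K\|\le ch^\theta,$$

with $c$ independent of $c_1$. For small $h$, the map

$$X\mapsto\mathcal S\big(F(X)-F^0-\mathcal K(X-X^*)\big)$$

thus has Lipschitz constant at most $\frac12$ on the ball. By (5.4), it maps the ball into itself once $c_1$ is fixed large enough. Its fixed point $X$ solves the optimality system, and the first bound in (5.2) follows.

*Step 5. Minimality and costates.* By Lemma 4.3, $Z_n=ex_n+Y^K$. Hence $X$ is a trajectory of the W-method, and (4.3) describes the method for all nearby controls.

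The Hessian of the reduced objective is the Hessian of $\mathcal L$ on the linearized state equation. By Step 4 and Lemma 4.1(b), it differs from $Q_h$ by $O(h^\theta)\sum_nh_n\|w_n\|^2$. It is therefore coercive, and $u$ is a strict local minimizer.

Differentiating the Lagrangian of the steps $n,\dots,N-1$ with respect to $x_n$ gives $\psi_n=\hat\psi_n+h_n\partial_x\vartheta_n$ for $n<N$, while $\psi_N=\hat\psi_N$. Finally,

$$\sum_nh_n\|\partial_x\vartheta_n\|_*\le c\sum_nh_n\big(\|\Pi Z_n\|\|\Pi\Xi_n\|+\mu\big)\le c(\delta^2+\mu).$$

*Step 6. The objective.* The trapezoidal rule along the segment from $X^*$ to $X$ is exact for the terms $\langle DZ_n-lx_n,\Xi_n\rangle$. All other terms of $\mathcal L$ have second derivatives bounded with respect to $|||\cdot|||$. Hence

$$\mathcal L(X)-\mathcal L(X^*)=\tfrac12\big(\mathcal L'(X)+\mathcal L'(X^*)\big)(X-X^*)+O(\bar\delta^2).$$

We have $\mathcal L'(X)(X-X^*)=\beta$, where $\beta=\partial_u\mathcal L(X)(u-u^*)\le0$. By (5.4), $\mathcal L'(X^*)(X-X^*)=\beta^*+O(\bar\delta^2)$, where

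$$\beta^*=\sum_{n,i}h_n\omega_i\big(B(t_{ni})^\top\psi^*(t_{ni}),\,u_{ni}-u^*(t_{ni})\big)\ge0.$$

Since $\beta-\beta^*=O(\bar\delta^2)$, both numbers are $O(\bar\delta^2)$. Thus $C(x_N)=\mathcal L(X)=\mathcal L(X^*)+O(\bar\delta^2)$. Step 2 gives

$$\mathcal L(X^*)-C(x^*(1))=\sum_{n,i}h_n\omega_i\langle f(q,u^*)-q',\psi^*\rangle(t_{ni})+O(\delta^2+\mu).$$

Now $f(q,u^*)=x^{*\prime}+A(q-x^*)+O(\delta_n^2)$ and $A^\top\psi^*=-\psi^{*\prime}$. The pairing in the sum therefore equals $g'+O(\delta_n^2)$. This proves the second bound in (5.2). □

## 6 Accuracy of the Jacobian and number of stages

### 6.1 Sufficient stage numbers

**Corollary 6.1** *Assume (A1)–(A4), and let $h$ be sufficiently small. There is $d_0>0$ such that (A5) holds with $\mu\le ch^{2m}$ in each of the following cases.*

*(a) The defect is at most $Mh^\theta$, and $K=3+\lceil4m/\theta\rceil$.*

*(b) The defect is at most $d$, where $h^\theta\le d\le d_0$, and $K=3+\lceil8m\log h/\log d\rceil$.*

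*(c) $T_n=-\lambda\Lambda$ with a fixed $\lambda\ge4M^2/\nu$, and $K=\lceil c\log(1/h)\rceil$. In this case $M,\nu$ are replaced by $\lambda,\nu/(4\lambda)$ in the assumptions.*

*Suppose in addition that $x^*,\psi^*\in C^{2m+1}([0,1];V)$ and $h\le Mh_{\min}$. Then, in each case,*

$$\mathcal E=O(h^m),\qquad C(x_N)-C(x^*(1))=O(h^{2m}).$$

*Here the constants and the threshold for $h$ also depend on the $C^{2m+1}$-norms.*

*Proof* We have $\mathcal A_n-\bar T_n=\sum_i\omega_ia_i(A(t_{ni})-\bar T_n)a_i^\top$. By Lemma 4.1(a), the norm in (A5) is at most $c$ times the defect. In case (a), take $\eta=2h^{\theta/2}$. In case (b), take $\eta=d^{1/3}$, so that $\mu\le cd^{(K-3)/4}\le ch^{2m}$.

In case (c), (2.1) gives

$$\|(A-MI+\lambda\Lambda)v\|_*^2\le(4M^2-2\lambda\nu+\lambda^2)\|v\|^2\le\lambda^2(1-\nu/\lambda)\|v\|^2.$$

Since $D+D^\top\ge0$, the operator $(h_n^{-1}D+\lambda\Lambda)^{-1}$ has norm at most $1/\lambda$ from $(V')^s$ to $V^s$. The remaining term $MI$ contributes $O(h^{1/2})$ by Lemma 4.1(a). Hence $\eta=1-\nu/(4\lambda)$ is admissible.

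For smooth solutions, $\delta=O(h^m)$ and $\kappa=O(h^{2m})$. Condition (5.1) holds for small $h$ because $m>\theta+\frac12$. □

Case (a) is a single W-method with $O(m^2/\theta)$ stages. In case (c), on a uniform grid, one matrix serves for all stages, all steps and all controls.

### 6.2 A lower bound

**Theorem 6.2** *Let (2.3) be any W-method with $S$ stages. Let $0<d\le\frac12$, and let the grid be uniform with $h=1/N\le\frac12$. There are a problem (1.1) and a constant matrix $T_n=T$ with the following properties. Assumptions (A1)–(A4) hold with absolute constants, the defect is at most $d$, $x^*$ is affine in $t$, and $\psi^*$ is constant. For every choice of the discrete controls,*

$$\Big(\sum_{n=1}^Nh\|x_n-x^*(t_n)\|^2\Big)^{1/2}\ge\frac h8\Big(\frac d2\Big)^S. \tag{6.1}$$

*Proof* Let $V=\mathbb R^3$ with the Euclidean norm, and let $|v|^2=v_1^2+\epsilon v_2^2+v_3^2$ with $0<\epsilon\le1$. For $|a-1|\le d$ and $U=\mathbb R$, minimize $x_3(1)$ subject to

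$$x_1'=1,\qquad\epsilon x_2'=x_1-ax_2,\qquad x_3'=u^2,\qquad x(0)=(0,-\epsilon/a^2,0).$$

The solution is $u^*=0$, $x^*=(t,\,t/a-\epsilon/a^2,\,0)$ and $\psi^*=(0,0,1)$. Let $T$ be the Jacobian for $a=1$. The assumptions hold uniformly in $a$ and $\epsilon$, and the defect is at most $d$.

The first two components of $x_n$ do not depend on the controls, and $x_{n,1}=t_n$. For fixed $h$ and $\epsilon\to0$, the second components $k_j$ of the stages converge to the solution of

$$\sum_j(\gamma_{ij}+a\alpha_{ij})k_j=t_n-ax_{n,2}+h\sum_j(\alpha_{ij}+\gamma_{ij}).$$

The matrix is triangular with diagonal $\gamma$, so its inverse is a polynomial in $a$ of degree less than $S$. The limiting errors $e_n=x_{n,2}-t_n/a$ therefore satisfy

$$e_0=0,\qquad e_{n+1}=\sigma e_n-\frac ha\,P(a),$$

where $\sigma=\sigma(a)$ is real and $P$ is a polynomial of degree at most $S$ with $P(0)=1$.

By Chebyshev's extremal theorem, there is $a\in[1-d,1+d]$ with

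$$|P(a)|\ge\frac1{\cosh(S\operatorname{arcosh}(1/d))}\ge(d/2)^S.$$

For this $a$ we have $|e_1|\ge\frac23h(d/2)^S$ and $e_n=e_1s_n$, where $s_1=1$ and $s_{n+1}=1+\sigma s_n$. If $|\sigma|>2$, then $|s_n|\ge1$ for all $n$. Otherwise, $\max\{|s_n|,|s_{n+1}|\}\ge\frac13$. In both cases $\sum_{n=1}^Nhs_n^2\ge\frac1{27}$. Since $2/(3\sqrt{27})>\frac18$, inequality (6.1) holds for small $\epsilon$. □

The method in Theorem 6.2 may depend on $h$ and $d$. An error bound $ch^m$ that is uniform in the stiffness thus requires

$$S\ge\frac{(m-1)\log(1/h)-\log(8c)}{\log(2/d)}.$$

For $m\ge2$ and small $h$, this matches Corollary 6.1(b) up to a constant factor. In particular, a fixed W-method can have uniform order greater than one, on the problems with defect at most $d(h)$, only if $d(h)$ is bounded by a positive power of $h$.

## 7 Nonsmooth solutions

### 7.1 Graded grids

Even for smooth data, optimal solutions are usually singular at the end points and where constraints become active. We replace the smoothness hypothesis of Corollary 6.1 by a structural one.

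**(A6)** On the neighbourhoods in (A1), $f$ has bounded derivatives of every order. Either $U=\mathcal U$ and $\Sigma=\{0,1\}$, or $U$ is a finite-dimensional box and $\Sigma\supset\{0,1\}$ is a finite set. In the second case, between consecutive points of $\Sigma$, each component of $u^*$ stays on one bound or stays strictly between its bounds.

In this section, constants also depend on $\Sigma$ and on the bounds in (A6). Put $\sigma=3\theta/2$.

**Lemma 7.1** *Assume (A1)–(A3) and (A6). For $k\ge1$ and $t\notin\Sigma$,*

$$\|\partial_t^kx^*\|+\|\partial_t^k\psi^*\|+\|\partial_t^{k+1}x^*\|_*+\|\partial_t^{k+1}\psi^*\|_*\le c(k)\operatorname{dist}(t,\Sigma)^{\sigma-k}.$$

*Proof* Let $I$ be the open interval with centre $t$ and radius $\varrho=\operatorname{dist}(t,\Sigma)$. On $I$, treat the active components of $u^*$ as constants and delete them from the unknowns. Then $z=(x^*,u^*,\psi^*)$ solves

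$$Ez'=\Psi(z),\qquad E(x,u,\psi)=(x,0,-\psi),\qquad\Psi=(f,\mathcal H_u,\mathcal H_x).$$

Here $z$ takes values in $V\times\mathcal U\times V$, and the equation holds in the dual space. Below, $\|\cdot\|_2$ denotes the corresponding $L^2$-norms in time.

Let $g=(v,w,\chi)$ have compact support in $I$, and put $y=Eg'-\Psi'(z)g$. Pairing $y$ with $(-\chi,w,v)$ gives $|\int\mathcal H''[(v,w)]^2|\le\|y\|_2\|g\|_2$. The function $v$ differs by $O(\|y\|_2)$ from the linearized state in (A3), both in $L^2(V)$ and in $H$ at time $1$. Hence $\nu\|w\|_2^2\le c\|y\|_2(\|g\|_2+\|y\|_2)$. The energy estimates give $\|g\|_2\le c(\|w\|_2+\|y\|_2)$. Therefore $\|g\|_2\le c\|y\|_2$.

Rescale $I$ to $(-1,1)$. This replaces $E$ by $\tilde E=E/\varrho$ and leaves the last constant unchanged. For a smooth cutoff function $\zeta$, and $g$ without a support condition, we obtain

$$\|\zeta g\|_2\le c\|\zeta(\tilde Eg'-\Psi'(z)g)\|_2+c\|\zeta'\tilde Eg\|_2. \tag{7.1}$$

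We apply (7.1) to forward differences $\Delta$ with increment $\tau$. All bounds below are local in $(-1,1)$ and independent of $\varrho$.

*First derivative.* For $g=\Delta z$ we have $\tilde Eg=O(\tau)$, by the differential equation, and $\tilde Eg'-\Psi'(z)g=O(\|\Delta z\|^2)$. Since $z$ is uniformly continuous, the last term can be absorbed. Thus $z\in H^1$.

*Second derivative.* For $g=\Delta^2z$ we have $\tilde Eg=\int_0^\tau\Delta\Psi(z)(\cdot+s)\,ds=O(\tau^2)$ in $L^2$. By Taylor's formula, the first term on the right of (7.1) is $O(\|\Delta z\|_{L^4}^2)$. This is $O(\tau^{3/2})$, because $z\in H^1$. Hence $z\in H^{5/4}\subset W^{1,4}$. The same term is then $O(\tau^2)$, and $z\in H^2$.

*Higher derivatives.* Suppose that $z\in H^k$ with $k\ge2$. Then $\tilde Ez^{(k+1)}=\Psi'(z)z^{(k)}+R_k$. The term $R_k$ involves only derivatives of $z$ of order less than $k$, so $R_k\in H^1$. For $g=\Delta z^{(k)}$, both terms on the right of (7.1) are $O(\tau)$. Thus $z\in H^{k+1}$.

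All derivatives of the rescaled $z$ are therefore bounded on $[-\frac12,\frac12]$. By (A1), its oscillation is $O(\varrho^{2\theta})$. Interpolation between $C^0$ and $C^{4k}$ gives $z^{(k)}=O(\varrho^{3\theta/2})$. By the chain rule, the same bound holds for the $k$th derivative of $\Psi(z)$. Undoing the scaling completes the proof. □

Since $\theta\le\frac14$, we can choose $\beta$ with

$$\frac{2m}{1+\sigma}<\beta<2m-2\theta.$$

Bisect each interval between consecutive points of $\Sigma$. On each half, place grid points at the relative distances $(j/L)^\beta$, $0\le j\le L$, from the end that belongs to $\Sigma$. Then $N\sim L$, $h\sim N^{-1}$, $h_{\min}\sim N^{-\beta}$, and the step ratios are bounded.

**Theorem 7.2** *Assume (A1)–(A4) and (A6), and choose $T_n$ and $K$ as in one of the cases of Corollary 6.1. For large $N$, the discrete problem on the graded grid has a strict local minimizer with*

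$$\mathcal E\le cN^{-m},\qquad|C(x_N)-C(x^*(1))|\le cN^{-2m}.$$

*Proof* The $j$th step from $\Sigma$ has length at most $cj^{\beta-1}N^{-\beta}$. On this step, $\delta_n\le cj^{-m}(j/N)^{\beta\sigma}$. This follows from (A1) for $j=1$ and from Lemma 7.1 for $j\ge2$. Hence

$$\delta^2\le cN^{-\beta(1+2\sigma)}\sum_{j\le L}j^{\beta(1+2\sigma)-1-2m}\le cN^{-2m}.$$

Condition (5.1) holds for large $N$ because $\theta+\beta/2<m$.

It remains to bound $\kappa$. We have $g'=\langle(x^*-q)',\psi^*\rangle+\langle\psi^{*\prime},x^*-q\rangle$ with $q=\pi x^*$. For $j=1$, this is $O(N^{-\beta\sigma})$. For $j\ge2$, the derivatives of $q$ obey the same bounds as those of $x^*$, by the boundedness of $\pi$ and $P$ and inverse inequalities. Leibniz's rule then gives $\partial_t^{2m}g'=O((j/N)^{\beta(\sigma-2m)})$. The error formula of the Gauss rule yields

$$\kappa\le cN^{-\beta(1+\sigma)}\sum_{j\le L}j^{\beta(1+\sigma)-1-2m}\le cN^{-2m}.$$

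Now apply Theorem 5.1. □

### 7.2 Nonlinear boundary control for the heat equation

The PDE example of [14, Sect. 6.4] has the state equation

$$x_t=x_{yy},\qquad x_y(0,t)=0,\qquad x_y(1,t)+x(1,t)+x(1,t)^4=u(t),\qquad x(y,0)=0,$$

with $|u|\le\frac12$, a terminal $L^2$-tracking term and a quadratic control cost. Take $V=H^1(0,1)\times\mathbb R$ and $H=L^2(0,1)\times\mathbb R$, where the scalar component accumulates the control cost. Then $f$ is a polynomial map into $V'$. The trace inequality

$$|v(1)|^2\le c|v|\|v\|\le c\tau^{1/2}\|v\|_\tau^2$$

gives (A2). It also shows that the plain Neumann Laplacian, used as $T_n$, has defect $O(h^{1/4})$.

Consider a stationary point with bounded state. The state and the costate then solve heat equations with bounded Neumann data. The Neumann heat kernel with source on the boundary has $H^s$-norm $O(t^{-(2s+1)/4})$. Hence the terminal costate lies in $H^s$ for all $s<\frac32$, and $x^*,\psi^*$ are Hölder continuous in $V$ with every exponent below $\frac14$. The projection formula for the control transfers this to $u^*$. Thus (A1) holds with $\theta=\frac19$.

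If the stationary point also satisfies (A3) and (A6), Theorem 7.2 applies for every $m$. A fixed W-method then attains order $m$, and order $2m$ in the objective, using only linear solves with a shifted Laplacian. We have not verified (A3) and (A6) for the data of [14]. The control computed there has two active arcs, which is consistent with (A6).

## 8 Summary and main conclusions

We have constructed L-stable W-methods with $m$ controls per step and proved error bounds for their discrete local minimizers, uniformly in the stiffness. Under the stated parabolicity, continuity and second-order assumptions, there are two main conclusions.

(i) Neither the one-step form nor the linearly implicit structure limits the attainable order in parabolic optimal control. Order $m$ in the energy norm and order $2m$ in the objective are attained for smooth solutions on quasi-uniform grids, and under (A6) on graded grids.

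(ii) The attainable order is governed by the defect of the matrix $T_n$. A defect $O(h^\theta)$ permits every order with a fixed number of stages. With a constant defect, any order above one requires a logarithmically growing number of stages in the worst case, and such a number suffices in the cases of Corollary 6.1.

The results are local and do not cover hyperbolic problems or bang-bang controls. The graded grids presuppose knowledge of the junction points. We have not optimized the stage numbers or carried out numerical tests, so we make no claim about efficiency at moderate tolerances.
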